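# Orbital Stabilization of Point-to-Point Maneuvers with a Single Trapped Trajectory

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper concerns the stabilization, by locally Lipschitz static state feedback, of the orbit of a known maneuver between two equilibria of a $\mathcal C^2$ control-affine system. Sætre and Shiriaev gave sufficient conditions for a projection-based feedback to make such an orbit exponentially stable. Their feedback can, however, attract an open set of states to the initial equilibrium, so that these states never reach the goal. We first replace their conditions by a necessary and sufficient one, which involves only two piecewise linear systems at the endpoints and determines the decay exponent. We then show that, whenever their feedback is exponentially stabilizing, an explicit Lipschitz correction supported in an arbitrarily small ball reduces the trapped set to the initial equilibrium and exactly one other trajectory. The orbit keeps its domain of attraction, and the loss in decay rate is arbitrarily small. No locally Lipschitz feedback stabilizing the maneuver traps less. Finally, an exponentially stabilizing feedback with this minimal trapped set exists if and only if both equilibria are linearly stabilizable.

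## 1 Introduction

Many tasks for underactuated machines consist of moving from one state of rest to another along a planned motion. When the timing of such a *point-to-point* (PtP) maneuver is unimportant, it is natural to stabilize the curve it traces in state space, its *orbit*, by time-invariant feedback. The closed loop then has an attracting heteroclinic orbit.

For orbits without equilibria, this approach is well developed. Hauser and Hindman (1995) turned tracking controllers into orbital stabilizers by projecting the state onto the maneuver. For periodic orbits, exponential stability and stabilizability are characterized by the transverse linearization (Hauser and Chung, 1994; Shiriaev et al., 2010; Mohammadi et al., 2018). These results do not cover an orbit that begins and ends at rest.

The closest earlier work, and to our knowledge the strongest for this problem, is that of Sætre and Shiriaev (2021). They use a projection that saturates at the two ends of the orbit. Their main theorem assumes a matrix function solving algebraic Lyapunov equations at the endpoints and a projected Lyapunov differential equation along the orbit. It concludes that the orbit is exponentially stable, that it has a locally Lipschitz Lyapunov function, and that the final equilibrium is asymptotically stable.

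Two issues remain. First, these conditions are only sufficient. Second, convergence to the orbit does not imply arrival at the goal, because the initial equilibrium also belongs to the orbit. Sætre and Shiriaev point out that states can be trapped there, and in their double-integrator example an open set of states is. Their remedies either alter the control on part of the orbit or add a controller state.

**Contributions.** We address both issues within the class of locally Lipschitz static feedback laws that reproduce the given maneuver. For $\mathcal C^2$ control-affine systems of any dimension and with any number of inputs, we obtain:

1. A necessary and sufficient condition for the projection-based feedback to stabilize the orbit exponentially, together with the exact decay exponent; see Theorem 1.
2. An explicit correction of any such stabilizing feedback, after which all solutions in the original domain of attraction reach the goal asymptotically, except for the initial equilibrium and one trajectory; see Theorem 2.
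3. Limits valid for the whole class: one trapped trajectory is unavoidable, and exponential stability excludes differentiability at the initial equilibrium; see Proposition 1.
4. A design that needs only linear stabilizability of the two equilibria, which is also necessary, and that attains every rate below the optimal one; see Theorem 3.

The proofs are collected in the Appendix.

**Notation.** The Euclidean norm is $\|\cdot\|$, and $\mathcal B_r(x)$ is the open ball of radius $r$ about $x$. The Jacobian matrix of $h$ is $Dh$. We write $\operatorname{sat}_a^b(v)=\max(a,\min(v,b))$ and $z^-=\max(-z,0)$. A *trajectory* is the image of a maximal solution.

## 2 Problem formulation

Consider
$$\dot x=f(x)+B(x)u,\qquad x\in\mathbb R^n,\quad u\in\mathbb R^m,\tag{1}$$
where $f$ and the columns $b_j$ of $B$ are $\mathcal C^2$. We use the parameterization of Sætre and Shiriaev (2021), without their standing assumption of stabilizability.

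**Definition 1.** Let $\mathcal S=[s_\alpha,s_\omega]$ with $s_\alpha<s_\omega$. A *PtP maneuver* consists of maps $x_\star:\mathcal S\to\mathbb R^n$, $u_\star:\mathcal S\to\mathbb R^m$ and $\rho:\mathcal S\to\mathbb R$ such that

- **P1** $x_\star$ is $\mathcal C^2$ and injective, $\mathcal F:=x_\star'$ never vanishes, and $u_\star,\rho$ are $\mathcal C^1$;
- **P2** $\rho(s_\alpha)=\rho(s_\omega)=0$, and $\rho>0$ between these points;
- **P3** $\rho\mathcal F=f(x_\star)+B(x_\star)u_\star$ on $\mathcal S$.

The orbit is $\mathcal O=x_\star(\mathcal S)$. Throughout, $i\in\{\alpha,\omega\}$, and
$$x_i=x_\star(s_i),\qquad F_i=\mathcal F(s_i),\qquad \lambda_i=\rho'(s_i).$$
Thus $\lambda_\alpha\ge0\ge\lambda_\omega$, and either may be zero. We also set
$$A_s(s)=Df(x_\star(s))+\sum_j u_{\star j}(s)\,Db_j(x_\star(s)),\qquad B_s(s)=B(x_\star(s)).$$
The equilibrium $x_i$ is *linearly stabilizable* if the pair $(A_s(s_i),B_s(s_i))$ is stabilizable.

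A feedback $u=k(x)$ is *admissible* if it is locally Lipschitz on an open neighborhood of $\mathcal O$ and $k\circ x_\star=u_\star$. The orbit is then invariant, with dynamics $\dot s=\rho(s)$. We say that $\mathcal O$ *has rate* $\gamma>0$ if, for some $C$ and all $x(0)$ near $\mathcal O$,
$$\operatorname{dist}(x(t),\mathcal O)\le C\exp(-\gamma t)\operatorname{dist}(x(0),\mathcal O),\qquad t\ge0.$$
Let $\gamma(k)$ be the supremum of these rates, or zero if there are none. Exponential stability means $\gamma(k)>0$.

Let $\mathcal D(k)$ be the domain of attraction of $\mathcal O$. The *trapped set* $\mathcal W(k)$ consists of the initial states whose solutions converge to $x_\alpha$.

**Problem 1.** Find an admissible $k$ that makes $\mathcal O$ exponentially stable and has as small a trapped set as possible.

## 3 Preliminaries

### 3.1 Projection operators

**Definition 2.** A *projection operator* is a locally Lipschitz map $p$ from an open neighborhood of $\mathcal O$ to $\mathcal S$ such that

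- **C1** $p(x_\star(s))=s$ on $\mathcal S$;
- **C2** near each $x_i$, one has $p=\operatorname{sat}_{s_\alpha}^{s_\omega}(p_i)$ for some $\mathcal C^2$ function $p_i$.

Condition C2 makes explicit the smooth extension across the ends used by Sætre and Shiriaev (2021, Appendix A.3). We need no differentiability elsewhere. Put
$$P_i=Dp_i(x_i),\qquad E_i=I-F_iP_i.$$
By C1, $P_iF_i=1$, so $E_i$ projects onto $\ker P_i$ along $F_i$. This is the only constraint on $P_i$.

**Lemma 1.** Any two row vectors $P_\alpha,P_\omega$ with $P_iF_i=1$ arise from a projection operator.

The error $e(x)=x-x_\star(p(x))$ is locally Lipschitz and vanishes on $\mathcal O$. Hence, near $\mathcal O$,
$$\operatorname{dist}(x,\mathcal O)\le\|e(x)\|\le C\operatorname{dist}(x,\mathcal O),$$
and rates may be measured using $\|e\|$.

The next lemma shows that trapping is the only way for an attracted solution to miss the goal. Its first assertion also follows from the reduction principle of El-Hawwary and Maggiore (2013).

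**Lemma 2.** If an admissible $k$ makes $\mathcal O$ asymptotically stable, then $x_\omega$ is asymptotically stable, and every solution in $\mathcal D(k)$ converges to $x_\alpha$ or to $x_\omega$.

### 3.2 The nominal feedback and its boundary systems

Given a projection operator $p$ and a Lipschitz gain $K:\mathcal S\to\mathbb R^{m\times n}$, the feedback of Sætre and Shiriaev is
$$k_0(x)=u_\star(p(x))+K(p(x))\,e(x).\tag{2}$$
We call it the *nominal* feedback. Write $A_{cl}=A_s+B_sK$ and $A_i=A_{cl}(s_i)$. The first-order counterparts of $p-s_i$ and $e$ are
$$\sigma_\alpha(\xi)=\max(P_\alpha\xi,0),\qquad \sigma_\omega(\xi)=\min(P_\omega\xi,0),\qquad e_i(\xi)=\xi-F_i\sigma_i(\xi).$$
The *boundary system* at $x_i$ is
$$\dot\xi=H_i(\xi):=\lambda_iF_i\sigma_i(\xi)+A_ie_i(\xi).\tag{3}$$
Its right-hand side is continuous, piecewise linear and positively homogeneous. Let $\gamma_i$ be the supremum of all $\gamma>0$ for which there is a $C$ such that every solution satisfies
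$$\|e_i(\xi(t))\|\le C\exp(-\gamma t)\|e_i(\xi(0))\|,\qquad t\ge 0,$$
with $\gamma_i=0$ if there is no such $\gamma$.

The error in replacing the closed loop by (3) is small relative to the distance from the orbit, which may be much less than the distance from $x_i$.

**Lemma 3.** There is a local $\mathcal C^2$ diffeomorphism $\Psi$, with $\Psi(x_i)=0$, having the following property. Let $x(\cdot)$ solve (1)–(2), and let $\xi(\cdot)$ solve (3) with $\xi(0)=\Psi(x(0))$. Then, for every fixed $T>0$,
$$\max_{0\le t\le T}\|e(x(t))-e_i(\xi(t))\|=o(\|e(x(0))\|)\qquad\text{as }x(0)\to x_i.$$

### 3.3 A measure of progress at the initial equilibrium

**Lemma 4.** Suppose $\gamma_\alpha>0$. Then $A_\alpha$ is invertible and $a:=-P_\alpha A_\alpha^{-1}F_\alpha>0$. The vectors
$$\ell=-\frac{P_\alpha A_\alpha^{-1}}{1+\lambda_\alpha a},\qquad g=u_\star'(s_\alpha)-K(s_\alpha)F_\alpha\tag{4}$$
satisfy
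$$\ell F_\alpha>0,\qquad \ell B(x_\alpha)g=1,\qquad \ell A_\alpha=-\frac{P_\alpha}{1+\lambda_\alpha a}.\tag{5}$$

Since $P_\alpha e_\alpha(\xi)\le0$, it follows that $\ell H_\alpha(\xi)\ge0$ for every $\xi$. To first order, therefore,
$$z(x)=\ell(x-x_\alpha)$$
never decreases, and the input direction $g$ increases it.

Monotone functionals of this kind were used by Simpson (2024, Theorem 3), following Carmona et al. (2002), to exclude bounded invariant sets beyond a nonsmooth fold. We borrow that idea for feedback design.

## 4 Main results

We begin with an exact criterion for the nominal feedback.

**Theorem 1.** For every projection operator $p$ and every Lipschitz gain $K$,
$$\gamma(k_0)=\min(\gamma_\alpha,\gamma_\omega).$$
In particular, (2) makes $\mathcal O$ exponentially stable if and only if $\gamma_\alpha>0$ and $\gamma_\omega>0$.

Thus only the endpoint values of $K$ affect the exponent. Theorem 1 is an analogue, for an orbit with endpoints, of stability by homogeneous approximation at an equilibrium (Lasota and Strauss, 1971; see also Simpson, 2021).

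**Corollary 1.** Suppose that there are $\gamma>0$ and symmetric positive definite matrices $R_\alpha,R_\omega$ such that
$$\begin{aligned}
\xi^{\mathsf T}R_iA_i\xi&\le-\gamma\,\xi^{\mathsf T}R_i\xi&&\text{for all }\xi\in\mathbb R^n,\\
\xi^{\mathsf T}R_iE_iA_i\xi&\le-\gamma\,\xi^{\mathsf T}R_i\xi&&\text{for all }\xi\in\ker P_i.
\end{aligned}\tag{6}$$
Then $\gamma(k_0)\ge\gamma$.

The hypotheses of the main theorem of Sætre and Shiriaev imply (6) for some $\gamma>0$. Their algebraic equations give the first line. Their differential equation, evaluated at the two points where $\rho=0$, gives the second.

We now turn to the trapped set. With $\ell$ and $g$ from (4), define
$$k(x)=k_0(x)+\chi_r(x)\big[\varepsilon\|e(x)\|+\kappa\,z(x)^-\big]\,g,\tag{7}$$
where $\varepsilon,\kappa,r>0$ and $\chi_r(x)=\operatorname{sat}_0^1\big(2-\|x-x_\alpha\|/r\big)$.

**Theorem 2.** Suppose that (2) makes $\mathcal O$ exponentially stable, and let $0<\gamma<\gamma(k_0)$. There exist $\varepsilon_0,r_0,\kappa_0>0$ such that, for all $\varepsilon\in(0,\varepsilon_0]$, $r\in(0,r_0]$ and $\kappa\ge\kappa_0$, the feedback (7) is admissible and has the following properties.

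- **a)** The orbit has rate $\gamma$, the equilibrium $x_\omega$ is asymptotically stable, and $\mathcal D(k)=\mathcal D(k_0)$.
- **b)** The trapped set $\mathcal W(k)$ consists of $x_\alpha$ and exactly one nonconstant trajectory. Every other solution in $\mathcal D(k_0)$ converges to $x_\omega$.
- **c)** There are a positively invariant neighborhood $\mathfrak T$ of $\mathcal O$, a locally Lipschitz function $V$ on $\mathfrak T$, and $C,\mu>0$, all independent of $(\varepsilon,\kappa,r)$, such that $\|e\|\le V\le C\|e\|$ and $\dot V\le-\mu V$ for almost all times along every solution in $\mathfrak T$.

**Remark 1.** For $n\ge2$, the states that converge to the goal therefore form an open, dense subset of full measure in $\mathcal D(k_0)$. The correction vanishes outside $\mathcal B_{2r}(x_\alpha)$, and its amplitude is $O(r)$ for fixed $\varepsilon$ and $\kappa$. Its first term makes $z$ strictly increasing near $x_\alpha$ away from the orbit, so a solution can approach $x_\alpha$ only through $z<0$. Its second term forces such an approach to be so fast that only one trajectory can make it.

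**Example 1.** We revisit the double integrator $\ddot q=u$ of Sætre and Shiriaev, with $\mathcal S=[-1,2]$ and
$$\rho(s)=(s+1)(2-s)^2,\quad x_\star=(s,\rho)^{\mathsf T},\quad u_\star=\rho\rho',\quad p=\operatorname{sat}_{-1}^{2}(q).$$
Let $K=-[k_1,\ k_2]$. Here $\lambda_\alpha=9$, $\lambda_\omega=0$, and $E_iA_i\xi=-(k_2(s_i)+\lambda_i)\xi$ on $\ker P_i$. Corollary 1 therefore applies whenever $k_1,k_2>0$ at both endpoints.

*The earlier hypotheses are not necessary.* Change $k_2(s_\alpha)$ to zero. Then $A_\alpha$ is not Hurwitz, so the algebraic Lyapunov equation at $x_\alpha$ has no positive definite solution. In $\xi_1\le0$, system (3) is a harmonic oscillator, and a nonzero solution stays there for at most half a period. In $\xi_1>0$, the error $\eta=\xi_2-9\xi_1$ satisfies $\dot\eta=-9\eta$, and $\dot\xi_1=9\xi_1+\eta$. A solution that enters this half-plane has $\eta>0$ and never leaves it. Hence $\gamma_\alpha=9$, and $\mathcal O$ is exponentially stable by Theorem 1.

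*The nominal trapped set can have interior.* Take the gains $k_1=k_2=4$ used by Sætre and Shiriaev. For $q<-1$, the variable $v=\dot q+2(q+1)$ satisfies $\dot v=-2v$, and $\dot q=-2(q+1)+v$. The whole open wedge $\{q<-1,\ v<0\}$ is therefore trapped. Formula (4) gives $g=121$ and $\ell=[4,\ 1]/121$, so (7) reads
$$u=k_0(x)+\chi_r(x)\big[121\,\varepsilon\|e\|+\kappa\max(0,\,-4(q+1)-\dot q)\big].$$
For small $\varepsilon,r$ and large $\kappa$, only $x_\alpha$ and one curve are trapped.

To see that Theorem 2 is sharp, we consider arbitrary admissible feedback. Define
$$\gamma_\star=\min\{-\operatorname{Re}\nu:\ \nu\text{ is an uncontrollable eigenvalue of }(A_s(s_i),B_s(s_i))\text{ for some }i\},$$
with $\gamma_\star=\infty$ if both pairs are controllable. Both equilibria are linearly stabilizable exactly when $\gamma_\star>0$.

**Proposition 1.** Let $k$ be any admissible feedback.

- **a)** If $\mathcal O$ is asymptotically stable, then $\mathcal W(k)$ contains a nonconstant trajectory.
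- **b)** If $\mathcal O$ has rate $\gamma$, then $\gamma\le\gamma_\star$.
- **c)** If $\mathcal O$ is exponentially stable, then $k$ is not differentiable at $x_\alpha$.

Part a) adapts the classical topological obstruction to continuous stabilization; see Sontag (1999). Together, these results solve Problem 1.

**Theorem 3.** For a PtP maneuver of (1), the following are equivalent.

1. Both $x_\alpha$ and $x_\omega$ are linearly stabilizable.
2. Some admissible feedback makes $\mathcal O$ exponentially stable.
3. Some admissible feedback makes $\mathcal O$ exponentially stable and traps only $x_\alpha$ and one other trajectory.

When these hold, every rate $\gamma\in(0,\gamma_\star)$ is attained, for a suitable $p$ and $K$, by a feedback (7) with all the properties in Theorem 2.

The construction of $p$ and $K$ uses pole placement and one algebraic Lyapunov equation at each endpoint. No differential equation or differential inequality has to be solved along the orbit.

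## 5 Discussion

**Checking the criterion.** Theorem 1 is exact, but we do not give a finite algebraic test for $\gamma_i>0$. The stability of a continuous piecewise linear system is not determined by the stability of its pieces (Carmona et al., 2006). Condition (6) is a finite sufficient test. When the projection may be chosen, the proof of Theorem 3 shows that this test already reaches every rate below $\gamma_\star$.

**The gain along the orbit.** Interior values of $K$ affect transients and the domain of attraction, so the semidefinite program of Sætre and Shiriaev remains useful. One can tune $K$ by their method and then add the correction, which preserves the domain obtained.

**Arrival time and model error.** Since $x_\alpha$ remains an equilibrium, solutions starting near the trapped trajectory can be delayed for arbitrarily long. The count of trapped trajectories concerns the exact model (1), and we make no claim about it under disturbances.

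## 6 Conclusion

Exponential stability of a PtP orbit under projection-based feedback is decided at the two endpoints. Whenever it holds, a small static correction reduces the trapped set to the initial equilibrium and one trajectory, which is the least possible, and leaves the domain of attraction unchanged. Linear stabilizability of the endpoints is necessary and sufficient for such a feedback to exist.

## A Appendix

We use two basic estimates. Let $\psi_t$ be the flow of $\dot s=\rho(s)$ on $\mathcal S$. It is increasing in $s$, and $\psi_t(s)\ge s$ for $t\ge0$. Under any admissible feedback, compare a solution $x(t)$ with the solution $x_\star(\psi_t(p(x(0))))$. By Gronwall's inequality, for each $T$ there is a $C_T\ge1$ such that
$$\|e(x(t))\|+|p(x(t))-\psi_t(p(x(0)))|\le C_T\|e(x(0))\|,\qquad 0\le t\le T,\tag{A.1}$$
whenever $x(0)$ is close enough to $\mathcal O$.

Next, by P3 and Taylor's theorem, the nominal vector field $f_0=f+Bk_0$ satisfies, uniformly near $\mathcal O$,
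$$f_0(x)=\rho(p)\mathcal F(p)+A_{cl}(p)e+O(\|e\|^2),\tag{A.2}$$
where $p=p(x)$ and $e=e(x)$.

When needed, $x_\star$ is extended as a $\mathcal C^2$ curve slightly beyond $\mathcal S$.

### A.1 Proof of Lemma 1

Let $\bar P(s)$ interpolate $P_\alpha$ and $P_\omega$ linearly. The continuous row function
$$\bar P+(1-\bar P\mathcal F)\mathcal F^{\mathsf T}/\|\mathcal F\|^2$$
has the same endpoint values, and its product with $\mathcal F$ is one. A Bernstein approximation of high degree gives a polynomial row function $P(s)$ with $P(s_i)=P_i$ and $P\mathcal F>0$ on $\mathcal S$.

Consider $\Theta(s,x)=\big(P(s)(x-x_\star(s)),\,x\big)$. On the compact set $\{(s,x_\star(s)):s\in\mathcal S\}$, this map is injective and has an invertible Jacobian. It is therefore a $\mathcal C^2$ diffeomorphism on a neighborhood of that set.

For $x$ near $\mathcal O$, let $\tilde p(x)$ be the first component of $\Theta^{-1}(0,x)$. Then $\tilde p(x_\star(s))=s$, and implicit differentiation gives $D\tilde p(x_i)=P_i$. Take $p=\operatorname{sat}_{s_\alpha}^{s_\omega}(\tilde p)$. ∎

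### A.2 Proof of Lemma 2

Fix a projection operator. For $s_\alpha<s_1\le s_2<s_\omega$, let $\theta>0$ be the minimum of $\psi_1(s)-s$ on $[s_1,s_2]$. Then $\psi_1(s)\ge\min(s,s_2)+\theta$ for $s\ge s_1$. By (A.1), whenever $x(j)$ is close enough to $\mathcal O$,
$$p(x(j))\ge s_1\quad\Longrightarrow\quad p(x(j+1))\ge\min\big(p(x(j)),s_2\big)+\theta/2.\tag{A.3}$$

Consider a solution approaching $\mathcal O$, sampled at integer times $j$. Either $p(x(j))\to s_\alpha$, or $p(x(j))\ge s_1$ infinitely often for some interior point $s_1$. In the second case, (A.3) shows that $p(x(j))$ eventually stays above each $s_2<s_\omega$. Thus $x(j)$ converges to one of the two equilibria, and so does $x(t)$ by continuous dependence.

Now take $s_1=s_2$ arbitrarily close to $s_\omega$. By stability of $\mathcal O$ and (A.3), a solution starting close enough to $x_\omega$ stays as close to $\mathcal O$ as desired and satisfies $p(x(j))\ge s_1$ for all $j$. It thus stays near $x_\omega$ at integer times, and between them by Gronwall's inequality. Hence $x_\omega$ is stable. It is attractive by the preceding paragraph. ∎

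### A.3 Proof of Lemma 3

Drop the index $i$ on $A,E,F,P,\sigma,\lambda$, and define
$$\Psi(x)=F\,(p_i(x)-s_i)+E\big(x-x_\star(p_i(x))\big).$$
This map is $\mathcal C^2$, and $D\Psi(x_i)=FP+E^2=I$. Since $P\Psi=p_i-s_i$, we have $\sigma(\Psi(x))=p(x)-s_i$. Also $\Psi(x_\star(s))=F(s-s_i)$ for $s\in\mathcal S$ near $s_i$. Therefore, as $x\to x_i$,
$$e_i(\Psi(x))=\Psi(x)-\Psi(x_\star(p(x)))=e(x)+o(\|e(x)\|).\tag{A.4}$$

Put $\eta(t)=\Psi(x(t))$, $d=\|e(x(0))\|$ and $\sigma_0=p(x(0))-s_i$. As $x(0)\to x_i$, we have $x(t)\to x_i$ uniformly on $[0,T]$, and $\|e(x(t))\|\le C_Td$. Moreover, $D\Psi$ is Lipschitz and $D\Psi(x_\star(s))\mathcal F(s)=F$. Thus (A.2) and (A.4) give
$$\dot\eta=\rho(s_i+\sigma(\eta))F+Ae_i(\eta)+o(d)\qquad\text{on }[0,T].\tag{A.5}$$

There is an $M$, depending on $T$, such that $|\sigma_0|>Md$ implies that neither $\sigma(\eta(t))$ nor $\sigma(\xi(t))$ vanishes on $[0,T]$. Indeed, by (A.1) the first differs by $O(d)$ from $\psi_t(s_i+\sigma_0)-s_i$. By comparison with the solution $\exp(\lambda t)\sigma_0F$ of (3), the second differs by $O(d)$ from $\exp(\lambda t)\sigma_0$. Both reference values have modulus at least $\exp(-T\max|\rho'|)\,|\sigma_0|$.

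*Case $|\sigma_0|>Md$.* Then $e_i(\eta)=E\eta$ and $e_i(\xi)=E\xi$ on $[0,T]$. Since $EF=0$,
$$\tfrac{d}{dt}E\eta=EA\,E\eta+o(d),\qquad \tfrac{d}{dt}E\xi=EA\,E\xi .$$
The initial values agree, so $e_i(\eta)-e_i(\xi)=o(d)$.

*Case $|\sigma_0|\le Md$.* Then $\eta=O(d)$ on $[0,T]$. Since $\rho(s_i+\sigma)=\lambda\sigma+o(|\sigma|)$, equation (A.5) becomes $\dot\eta=H_i(\eta)+o(d)$. As $H_i$ is Lipschitz, $\eta-\xi=o(d)$.

In both cases, (A.4) completes the proof. ∎

### A.4 Proof of Lemma 4

Drop the index $\alpha$ on $A,E,F,P,\lambda$. Suppose $Av=\nu v$ with real $\nu\ge0$ and real $v\ne0$, and choose the sign of $v$ so that $Pv\le0$. Then $\xi=\exp(\nu t)v$ solves (3) with $e_\alpha(\xi)=\xi$, contradicting $\gamma_\alpha>0$. The characteristic polynomial of $A$ is thus positive on $[0,\infty)$, and $\det(-A)>0$.

Let $A_\perp$ be the restriction of $EA$ to $\ker P$. Fix $v\in\ker P$ and $T>0$. For large $\sigma_0$, the solution of (3) from $\sigma_0F+v$ has $P\xi>0$ on $[0,T]$, so its error there is $\exp(A_\perp t)v$. The decay estimate for (3) has constants independent of $\sigma_0$ and $T$. Hence $A_\perp$ is Hurwitz and $\det(-A_\perp)>0$, this determinant being one if $n=1$.

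In a basis consisting of $F$ followed by a basis of $\ker P$, the first coordinate is given by $P$, and $A_\perp$ is the lower right block of $A$. Cramer's rule gives
$$a=P(-A)^{-1}F=\frac{\det(-A_\perp)}{\det(-A)}>0.$$

Differentiating P3 at $s_\alpha$ yields $\lambda F=A_s(s_\alpha)F+B(x_\alpha)u_\star'(s_\alpha)$. Hence $B(x_\alpha)g=\lambda F-AF$, and
$$\ell B(x_\alpha)g=\frac{\lambda a+PF}{1+\lambda a}=1.$$
The other two assertions in (5) follow directly from (4) and $\lambda\ge0$. ∎

### A.5 Proof of Theorem 1

Suppose $\mathcal O$ has rate $\gamma$. Let $\xi(\cdot)$ solve (3), and let $x_h(\cdot)$ be the nominal solution from $\Psi^{-1}(h\xi(0))$. By Lemma 3 and homogeneity,
$$h^{-1}e(x_h(t))\to e_i(\xi(t))\qquad\text{as }h\downarrow0,$$
for each fixed $t$. The decay estimate passes to the limit, so $\gamma_i\ge\gamma$.

Conversely, let $0<\gamma<\min(\gamma_\alpha,\gamma_\omega)$. Choose $T$ such that both boundary systems satisfy
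$$\|e_i(\xi(T))\|\le\tfrac12\exp(-\gamma T)\|e_i(\xi(0))\|.$$
By Lemma 3, there is an open neighborhood $\mathcal U$ of $\{x_\alpha,x_\omega\}$ such that
$$x(0)\in\mathcal U\quad\Longrightarrow\quad\|e(x(T))\|\le\exp(-\gamma T)\|e(x(0))\|.\tag{A.6}$$

Choose $\delta>0$ so that (A.1) applies when $\|e(x(0))\|<\delta$. After reducing $\delta$, the conditions $x\notin\mathcal U$ and $\|e(x)\|<\delta$ confine $p(x)$ to a compact subset of $(s_\alpha,s_\omega)$. On that subset, $\psi_T(s)\ge s+\theta$ for some $\theta>0$.

Let $d_j=\|e(x(jT))\|$ and $\Gamma=C_T\exp(\gamma T)$. Let $n_J$ count the indices $0\le j<J$ with $x(jT)\notin\mathcal U$. If $d_0,\dots,d_{J-1}<\delta$, then
$$d_J\le\Gamma^{n_J}\exp(-\gamma JT)\,d_0,\qquad \theta n_J\le s_\omega-s_\alpha+C_T\sum_{j<J}d_j.\tag{A.7}$$
The first inequality follows from (A.1) and (A.6). The second follows by summing the increments of $p(x(jT))$: each is at least $-C_Td_j$, and each counted one is at least $\theta-C_Td_j$.

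Put $\bar n=(s_\omega-s_\alpha+1)/\theta$, and let $d_0$ be so small that
$$\Gamma^{\bar n}d_0<\delta,\qquad C_T\Gamma^{\bar n}d_0\le1-\exp(-\gamma T).$$
Suppose $d_j\le\Gamma^{\bar n}\exp(-\gamma jT)d_0$ for all $j<J$. The second inequality in (A.7) gives $n_J\le\bar n$, and the first then gives the same bound for $j=J$. By induction, the bound holds for all $j$. Estimate (A.1) covers the intermediate times, so $\mathcal O$ has rate $\gamma$. ∎

### A.6 Proof of Corollary 1

Let $\xi(\cdot)$ solve (3), and put $v=e_i(\xi)$. Where $\sigma_i(\xi)\ne0$, we have $v\in\ker P_i$ and $\dot v=E_iA_iv$. The locally Lipschitz function $t\mapsto\sigma_i(\xi(t))$ has zero derivative almost everywhere on its zero set, and at those times $\dot v=A_iv$. By (6),
$$\tfrac{d}{dt}\,v^{\mathsf T}R_iv\le-2\gamma\,v^{\mathsf T}R_iv$$
almost everywhere. Thus $\gamma_i\ge\gamma$, and Theorem 1 applies. ∎

### A.7 Proof of Theorem 2

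By Theorem 1, $\gamma_\alpha>0$, so Lemma 4 applies. Write
$$\tilde x=x-x_\alpha,\qquad b=B(x_\alpha)g,\qquad \vartheta=\chi_r\,(\varepsilon\|e\|+\kappa z^-).$$
The corrected system is $\dot x=f_0(x)+\vartheta B(x)g$.

**Step 1: Estimates near $x_\alpha$.** There are $\bar r,c_0,c_1>0$ such that, on $\mathcal B_{\bar r}(x_\alpha)$,
$$z\le0\quad\Longrightarrow\quad\|\tilde x\|\le c_0\|e\|,\tag{A.8}$$
$$\ell f_0(x)\ge-c_1\|\tilde x\|\,\|e\|,\qquad \ell B(x)g\ge\tfrac12.\tag{A.9}$$

To see this, note that $p-s_\alpha$ and $\|e\|$ are $O(\|\tilde x\|)$, and that $\ell\mathcal F(s)\ge\frac12\ell F_\alpha>0$ for $s$ near $s_\alpha$. Thus
$$z(x)=z(x_\star(p))+\ell e\ge\tfrac12(\ell F_\alpha)(p-s_\alpha)-\|\ell\|\,\|e\|.$$
If $z\le0$, it follows that $p-s_\alpha=O(\|e\|)$. This proves (A.8), since $\tilde x=e+x_\star(p)-x_\alpha$.

Next, (A.2), (5) and the Lipschitz continuity of $A_{cl}$ give
$$\ell f_0(x)=\rho(p)\,\ell\mathcal F(p)-\frac{P_\alpha e}{1+\lambda_\alpha a}+O(\|\tilde x\|\|e\|).$$
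The first term is nonnegative. Since $p=\max(p_\alpha,s_\alpha)$ near $x_\alpha$,
$$0\ge p_\alpha(x)-p(x)=p_\alpha(x)-p_\alpha(x_\star(p))=P_\alpha e+O(\|\tilde x\|\|e\|).$$
This proves the first part of (A.9). The second follows from $\ell b=1$.

By (A.8), $z^-=0$ on $\mathcal O\cap\mathcal B_{\bar r}(x_\alpha)$. Hence (7) is admissible whenever $2r<\bar r$.

**Step 2: A common Lyapunov function.** Fix $\gamma_1\in(\gamma,\gamma(k_0))$, and let $\varphi_t$ be the nominal flow. Following the standard converse construction (Yoshizawa, 1966), define near $\mathcal O$
$$N(x)=\sup_{t\ge0}\ \exp(\gamma_1t)\,\|e(\varphi_t(x))\|.$$
Since the nominal system has a rate larger than $\gamma_1$, the supremum can be restricted to a fixed bounded interval. Thus $N$ is Lipschitz near $\mathcal O$ and satisfies
$$\|e\|\le N\le C\|e\|,\qquad N(\varphi_t(x))\le\exp(-\gamma_1t)N(x).$$
Compare a corrected solution with the nominal solution through the same point. This gives, almost everywhere,
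$$\dot N\le-\gamma_1N+c_2\vartheta,\tag{A.10}$$
where $c_2>0$ bounds the product of $\|B(x)g\|$ and the Lipschitz constant of $N$.

Put $\varepsilon_0=(\gamma_1-\gamma)/(2c_2)$. Choose $\delta>0$ such that these properties of $N$ hold on $\{\operatorname{dist}(x,\mathcal O)\le\delta\}$ and
$$2c_0\delta\le\bar r,\qquad 8c_0c_1c_2\delta\le\gamma_1-\gamma.$$
On $\mathcal N=\{\|e\|<\delta\}$, let $\zeta=z^-$ inside $\mathcal B_{\bar r}(x_\alpha)$ and $\zeta=0$ outside it. By (A.8), $\zeta>0$ implies $\|\tilde x\|<c_0\delta\le\bar r/2$. Hence $\zeta$ is locally Lipschitz on $\mathcal N$, and $0\le\zeta\le c_0\|\ell\|\|e\|$.

For $2r<\bar r$ we have $\chi_rz^-=\chi_r\zeta$ on $\mathcal N$. Along corrected solutions, almost everywhere,
$$\dot\zeta\le c_0c_1\delta\|e\|-\tfrac12\kappa\chi_r\zeta.\tag{A.11}$$
Where $\zeta>0$, this follows from (A.9). Where $\zeta=0$, its derivative vanishes almost everywhere.

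Set $V=N+4c_2\zeta$. For $0\le\varepsilon\le\varepsilon_0$ and $\kappa\ge0$, (A.10) and (A.11) give
$$\dot V\le-\gamma_1N+(c_2\varepsilon+4c_0c_1c_2\delta)\|e\|-c_2\kappa\chi_r\zeta\le-\gamma N-c_2\kappa\chi_r\zeta.\tag{A.12}$$
In particular, $\dot V\le-\mu V$ with $\mu=\gamma/(1+4c_0c_2\|\ell\|)$. The set $\mathfrak T=\{x\in\mathcal N:V<\delta/2\}$ has compact closure in $\mathcal N$ and is positively invariant. This proves c).

**Step 3: Rate and domain of attraction.** Choose $r_0<\bar r/2$ such that the closure of $\mathcal B_{2r_0}(x_\alpha)$ lies in $\mathfrak T$. Estimate (A.12) includes the nominal case $\varepsilon=\kappa=0$. For either feedback, therefore, a state is attracted to $\mathcal O$ exactly when its solution enters $\mathfrak T$. The two vector fields agree outside a compact subset of $\mathfrak T$, so $\mathcal D(k)=\mathcal D(k_0)$.

On the positively invariant set $\mathfrak T\cap\{V<r/c_0\}$, (A.8) shows that $\chi_r=1$ wherever $\zeta>0$. If $\kappa\ge4\gamma$, then (A.12) gives $\dot V\le-\gamma V$ there. Together with Lemma 2, this proves a).

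**Step 4: Trapped solutions decay rapidly.** Let $y=(I-b\ell)\tilde x$. Since $\tilde x=y+bz$, the expression $\|\tilde x\|_*=\max(|z|,\|y\|)$ defines a norm on $\mathbb R^n$. On $\mathcal B_r(x_\alpha)$, the corrected system is $\dot x=\kappa z^-b+h(x)$, where
$$h(x)=f_0(x)+\varepsilon\|e\|B(x)g+\kappa z^-\big(B(x)g-b\big),\qquad h(x_\alpha)=0.$$
The last term has Lipschitz constant $O(\kappa r')$ on $\mathcal B_{r'}(x_\alpha)$. There is consequently an $L>0$, *independent of* $\varepsilon\le\varepsilon_0$, $\kappa$ and $r$, such that $h$ is $L$-Lipschitz in $\|\cdot\|_*$ on $\mathcal B_{r'}(x_\alpha)$ once $r'\le r$ is small enough. Only $r'$ depends on the parameters.

Set $\kappa_0=\max(4\gamma,3L)$. Fix parameters as in the theorem, and choose such an $r'$ with $c_1r'\le\varepsilon/4$. On $\mathcal B_{r'}(x_\alpha)$,
$$\dot z=\kappa z^-+\ell h,\qquad \dot y=(I-b\ell)h,\tag{A.13}$$
and (A.9) gives
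$$\dot z\ge\tfrac14\varepsilon\|e\|+\tfrac12\kappa z^-.\tag{A.14}$$

Take a nonconstant solution converging to $x_\alpha$, and shift time so that it lies in this ball for $t\ge0$. By (A.14), $z$ is nondecreasing. Its limit is zero, so $z\le0$. By uniqueness of solutions, $x(t)\ne x_\alpha$, and then $e\neq0$ by (A.8). Thus $z$ is strictly increasing, and $w:=-z$ is positive for all $t\ge0$.

By (A.8), there is a $c_3>0$ with $c_3\|y\|\le\|e\|/4$ along this solution. Hence
$$\dot w\le-\tfrac12\kappa w-c_3\varepsilon\|y\|.\tag{A.15}$$

We claim that $\|y\|<w$ for all $t\ge0$. Whenever $w\le\|y\|$, equation (A.13) gives $\frac{d}{dt}\|y\|\ge-L\|y\|$. The ratio $\tau=w/\|y\|\in(0,1]$ then satisfies
$$\dot\tau\le-(\kappa/2-L)\tau-c_3\varepsilon\le-c_3\varepsilon.$$
If $w\le\|y\|$ held at some time, it would therefore persist, and $\tau$ would reach zero in finite time. This contradicts $w>0$. The claim and (A.15) yield
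$$\|y(t)\|<w(t)\le w(0)\exp(-\kappa t/2),\qquad t\ge0.\tag{A.16}$$

**Step 5: Uniqueness.** Take two nonconstant trapped solutions. Along each, $z$ eventually increases continuously to zero through negative values. We can therefore shift their times so that both remain in $\mathcal B_{r'}(x_\alpha)$ for $t\ge0$ and have the same value of $z(0)$.

Let $\Delta$ denote differences between the two solutions, so that $\Delta z(0)=0$. Suppose $\Delta y(0)\ne0$. By (A.13),
$$\Delta\dot z=-\kappa\Delta z+\ell\Delta h,\qquad \Delta\dot y=(I-b\ell)\Delta h.$$
As long as $|\Delta z|\le\|\Delta y\|$, we have $\frac{d}{dt}\|\Delta y\|\ge-L\|\Delta y\|$, so $\Delta y$ does not vanish. At a first time with $|\Delta z|=\|\Delta y\|$, we would have
$$\tfrac{d}{dt}\big(|\Delta z|-\|\Delta y\|\big)\le(2L-\kappa)\|\Delta y\|<0,$$
which is impossible. Thus $\|\Delta y(t)\|\ge\|\Delta y(0)\|\exp(-Lt)$ for all $t\ge0$.

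But (A.16) gives $\|\Delta y(t)\|\le2w(0)\exp(-\kappa t/2)$, and $\kappa/2>L$. This contradiction shows that $\Delta y(0)=0$. The two solutions share a point and hence lie on the same trajectory.

Such a trajectory exists by Proposition 1 a), whose proof below uses only Lemma 2. By that lemma, all remaining solutions in $\mathcal D(k)$, other than $x_\alpha$ itself, converge to $x_\omega$. This proves b). ∎

### A.8 Proof of Proposition 1

**a)** Let $\varphi_t$ now denote the flow under $k$, and let $\Sigma\subset\mathcal D(k)$ be a small sphere centered at $x_\alpha$. Suppose $\Sigma$ contains no trapped point. By Lemma 2, it is then a compact subset of the domain of attraction of the asymptotically stable point $x_\omega$. For some $T$, the set $\varphi_T(\Sigma)$ therefore lies in a ball about $x_\omega$ that excludes $x_\alpha$.

No solution from $\Sigma$ meets $x_\alpha$. Hence the maps
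$$x\mapsto\frac{\varphi_t(x)-x_\alpha}{\|\varphi_t(x)-x_\alpha\|},\qquad 0\le t\le T,$$
deform a homeomorphism from $\Sigma$ onto the unit sphere into a null-homotopic map. This is impossible, so $\Sigma$ contains a trapped point, whose trajectory is nonconstant.

**b)** Let $\nu$ be an uncontrollable eigenvalue at $x_i$. There is a nonzero complex row vector $w$ with $wA_s(s_i)=\nu w$ and $wB_s(s_i)=0$. Choose $v\in\mathbb R^n$ with $wv\ne0$, and let $x^\pm(\cdot)$ start at $x_i\pm hv$ with $h>0$.

Fix $t$. On $[0,t]$, both $x^\pm-x_i$ and $k(x^\pm)-k(x_i)$ are $O(h)$. Taylor expansion of (1) therefore gives
$$w(x^\pm(t)-x_i)=\pm h\exp(\nu t)\,wv+O(h^2).$$
A point of $\mathcal O$ nearest to $x^\pm(t)$ has the form $x_\star(s^\pm)$ with $s^\pm-s_i=O(h)$, and
$$w(x_\star(s^\pm)-x_i)=(s^\pm-s_i)\,wF_i+O(h^2).$$
Since $s_i$ is an endpoint, the numbers $(s^\pm-s_i)wF_i$ lie in a fixed closed half-line $\Lambda\subset\mathbb C$ issuing from zero, with $\Lambda=\{0\}$ if $wF_i=0$. Dividing the decay estimate by $h$ and letting $h\downarrow0$ gives
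$$\operatorname{dist}\big(\pm\exp(\nu t)\,wv,\ \Lambda\big)\le C\|w\|\|v\|\exp(-\gamma t).$$
For at least one of the two signs, the left-hand side equals $\exp(t\operatorname{Re}\nu)\,|wv|$. As $t$ is arbitrary, $\gamma\le-\operatorname{Re}\nu$.

**c)** Suppose $k$ is differentiable at $x_\alpha$, and let $J$ be the closed-loop Jacobian there. Differentiating the closed-loop vector field along the orbit gives $JF_\alpha=\lambda_\alpha F_\alpha$. For fixed $t$, the solution from $x_\alpha-hF_\alpha$ is therefore
$$x_\alpha-h\exp(\lambda_\alpha t)F_\alpha+o(h)\qquad\text{as }h\downarrow0.$$
Its distance from $\mathcal O$ is $h\exp(\lambda_\alpha t)\|F_\alpha\|+o(h)$. Since $\lambda_\alpha\ge0$, this excludes every positive rate. ∎

### A.9 Proof of Theorem 3

Clearly 3 implies 2, and 2 implies 1 by Proposition 1 b).

Assume 1, and let $0<\gamma<\gamma'<\gamma_\star$. By pole placement, choose $K_i$ such that all eigenvalues of $A_i=A_s(s_i)+B_s(s_i)K_i$ have real part less than $-\gamma'$. Let $R_i$ be the positive definite solution of
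$$(A_i+\gamma'I)^{\mathsf T}R_i+R_i(A_i+\gamma'I)=-I.$$
The first line of (6) then holds with $\gamma'$ in place of $\gamma$.

Following Hauser and Hindman (1995), match the projection to this metric by setting
$$P_i=\frac{F_i^{\mathsf T}R_i}{F_i^{\mathsf T}R_iF_i}.$$
Lemma 1 provides a projection operator with these endpoint data. For $\xi\in\ker P_i$ we have $\xi^{\mathsf T}R_iF_i=0$, so $\xi^{\mathsf T}R_iE_i=\xi^{\mathsf T}R_i$. The second line of (6) thus follows from the first.

Let $K(\cdot)$ interpolate $K_\alpha$ and $K_\omega$ linearly. Corollary 1 gives $\gamma(k_0)\ge\gamma'>\gamma$. Theorem 2 now yields statement 3 with rate $\gamma$, together with all the remaining properties. ∎
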